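# A Short Proof of the Ombach–Tarłowski Theorem on Nonautonomous Stochastic Search

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the theorem of Ombach and Tarłowski on the convergence of a scheme $X_t=T_t(X_{t-1},Y_t)$ to the set of global minimizers of a continuous function on a compact metric space. The assumptions are theirs: the random inputs are independent, the steps belong to a compact family, are almost everywhere continuous and do not raise the expected cost, and steps from a closed subfamily which strictly lowers it at non-optimal points are used regularly. The proof rests on a one-step inequality for the expected cost and needs no dynamics on a space of measures.

**Keywords** Global optimization · Random search · Drift inequality · Lipschitz envelope

**Mathematics Subject Classification** 90C15 · 60J20

A random search method is usually easy to analyze over a single step, while what one wants to know is its behavior in the long run. Ombach and Tarłowski (2012) gave a general criterion for passing from the first kind of information to the second. It covers schemes $X_t=T_t(X_{t-1},Y_t)$ in which both the map $T_t$ and the distribution of $Y_t$ vary with time, and it extends results of Ombach (2007, 2008) and Radwański (2007).

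Their proof follows the whole distribution of $X_t$. It establishes joint continuity of the Foias operators, encodes the admissible sequences of steps in a compact shift space, applies a Lyapunov theorem to the resulting skew product, and then returns from measures to random variables. Tarłowski (2011, 2014, 2017) developed the Lyapunov function approach further, in wider settings.

In this note we follow only the number $\mathrm{E}f(X_t)$, where $f$ is the cost function, normalized so that $\min f=0$. This number is the value of the Lyapunov function of Ombach and Tarłowski. We show that for each small $\delta>0$ there is $q<1$ such that
$$\mathrm{E}f(X_t)\le q\,\mathrm{E}f(X_{t-1})+(1-q)\delta$$
whenever the step at time $t$ comes from the strictly improving subfamily. The theorem follows by passing to the limit. No shift space, limit set or compactness of the space of measures is involved. From the theory of weak convergence we use only the definition and metrizability. In particular, we need neither the mapping theorem nor the convergence of product measures.

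The ingredients are classical. Drift inequalities are a standard tool of stochastic stability, see Kushner (1967) and Meyn and Tweedie (1993), and Rudolph (1994) applied supermartingale arguments to non-elitist search. Our Lemma 1 is a one-sided special case of Proposition 1 in Ombach and Tarłowski (2012). It is also an instance of Fatou's lemma for weakly converging measures, see Serfozo (1982) and Feinberg et al. (2014). We prove it from scratch with the Pasch–Hausdorff Lipschitz envelope, which is used in a related setting by Feinberg et al. (2022). What we offer is the short route through these ideas to the theorem.

The theorem is stated in Sect. 1. Section 2 contains two lemmas and Sect. 3 completes the proof. Section 4, which the proof does not need, derives a uniform error bound and removes the monotonicity assumption from the almost sure statement.

## 1

Throughout, $(A,d)$ is a compact metric space, $(B,\varrho)$ is a Polish space, $f:A\to\mathbb{R}$ is continuous and $A^\star=\arg\min f$. We write $\mathcal{T}$ for the set of Borel maps $A\times B\to A$ with the uniform metric, and $N$ for the set of Borel probability measures on $B$ with the weak topology. This topology is metrizable, and $\lambda_n\to\nu$ means that $\int h\,\mathrm{d}\lambda_n\to\int h\,\mathrm{d}\nu$ for all bounded continuous $h:B\to\mathbb{R}$. The space $\mathcal{T}\times N$ carries the product topology.

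A sequence $u_t=(T_t,\nu_t)\in\mathcal{T}\times N$ determines the process
$$X_t=T_t(X_{t-1},Y_t),\qquad t\ge1, \tag{1}$$
where $X_0,Y_1,Y_2,\dots$ are independent, $X_0$ has an arbitrary distribution on $A$, and $Y_t$ has distribution $\nu_t$.

**Theorem 1** (Ombach and Tarłowski 2012) *Suppose that all $u_t$ lie in a compact set $U\subset\mathcal{T}\times N$, that $U_0\subset U$ is closed, and that the following hold.*

(A) *If $(T,\nu)\in U$ and $x\in A$, then $T$ is continuous at the point $(x,y)$ for $\nu$-almost every $y$.*

(B) *If $(T,\nu)\in U$, then $T(A^\star\times B)\subset A^\star$.*

(C1) *If $(T,\nu)\in U$ and $x\notin A^\star$, then $\int_B f(T(x,y))\,\nu(\mathrm{d}y)\le f(x)$.*

(C2) *If $(T,\nu)\in U_0$ and $x\notin A^\star$, then $\int_B f(T(x,y))\,\nu(\mathrm{d}y)< f(x)$.*

(U0) *For some $t_0\ge1$, every block $u_t,\dots,u_{t+t_0}$ contains an element of $U_0$.*

*Then*
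$$\lim_{t\to\infty}\operatorname{Prob}\big(\operatorname{dist}(X_t,A^\star)<\varepsilon\big)=1\quad\text{for all }\varepsilon>0. \tag{2}$$
*If moreover*

(D) *$f(T_t(x,y))\le f(x)$ for all $t\ge 1$, $x\in A$, $y\in B$,*

*then*
$$\operatorname{Prob}\big(\operatorname{dist}(X_t,A^\star)\to0\big)=1. \tag{3}$$

*Remark 1* The independence of $X_0$ from the sequence $(Y_t)$ is tacit in the original statement. It is used in the original proof and cannot be omitted. Indeed, let $A$ consist of $\{0,1\}^{\mathbb{N}}$, where $f=1$, and an isolated point $*$, where $f=0$. Let the $Y_t$ be fair bits. Let $T(x,y)$ be the shift of $x$ if $x$ is a sequence beginning with $y$, and $*$ otherwise. With this single step forming $U=U_0$, all the listed conditions hold, but $X_0=(Y_1,Y_2,\dots)$ gives $f(X_t)=1$ for all $t$.

## 2

If $f$ is constant, there is nothing to prove. Otherwise we rescale it so that $\min f=0$ and $\max f=1$, which affects neither $A^\star$ nor the assumptions. For $u=(T,\nu)\in U$ and $x\in A$ put
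$$F(u,x)=\int_B f\big(T(x,y)\big)\,\nu(\mathrm{d}y).$$
Conditions (B) and (C1) give
$$F(u,x)\le f(x)\quad\text{for all }u\in U,\ x\in A. \tag{4}$$

**Lemma 1** *Under* (A), *the function $F$ is upper semicontinuous on $U\times A$.*

*Proof* Let $v_n=(S_n,\lambda_n)\to u=(T,\nu)$ in $U$ and $x_n\to x$ in $A$. Put $g_n(z)=f(S_n(x_n,z))$ and, for $k\ge1$,
$$h_k(y)=\sup\big\{g_n(z)-k\varrho(y,z):\ n\ge k,\ z\in B\big\}.$$
Taking $z=y$ shows that $0\le g_n\le h_k\le1$ for $n\ge k$. The functions $h_k$ decrease with $k$, and $h_k$ is $k$-Lipschitz, being a supremum of such functions. Weak convergence therefore gives, for every $k$,
$$\limsup_{n\to\infty}F(v_n,x_n)=\limsup_{n\to\infty}\int_B g_n\,\mathrm{d}\lambda_n\le\lim_{n\to\infty}\int_B h_k\,\mathrm{d}\lambda_n=\int_B h_k\,\mathrm{d}\nu. \tag{5}$$

Suppose that $T$ is continuous at $(x,y)$, and let $\eta>0$. Since $S_n\to T$ uniformly, $S_n(x_n,z)\to T(x,y)$ as $n\to\infty$ and $z\to y$ jointly. Hence there is $k$ such that
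$$g_n(z)\le f\big(T(x,y)\big)+\eta\quad\text{whenever } n\ge k\text{ and }\varrho(y,z)<1/k.$$
For all other $z$ we have $g_n(z)-k\varrho(y,z)\le0$. Thus $h_k(y)\le f(T(x,y))+\eta$.

By (A), it follows that $\lim_k h_k(y)\le f(T(x,y))$ for $\nu$-almost every $y$. By bounded convergence, the right-hand side of (5) tends, as $k\to\infty$, to a limit not exceeding $F(u,x)$. □

**Lemma 2** *Let $U$ be compact, let $U_0\subset U$ be closed, and assume* (A), (B), (C1), (C2). *For every $\delta\in(0,1)$ there is $q\in(0,1)$ such that*
$$F(u,x)\le qf(x)+(1-q)\delta\quad\text{for all }u\in U_0,\ x\in A. \tag{6}$$

*Proof* On the compact set $U_0\times\{f\ge\delta\}$ the ratio $F(u,x)/f(x)$ is upper semicontinuous by Lemma 1, and it is less than $1$ by (C2). An upper semicontinuous function on a nonempty compact set attains its supremum, so the ratio is bounded by some $q\in(0,1)$. This gives (6) when $f(x)\ge\delta$. When $f(x)<\delta$, (4) gives $F(u,x)\le f(x)\le qf(x)+(1-q)\delta$. □

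## 3

*Proof of Theorem 1* Let $m_t=\mathrm{E}f(X_t)$. Since $Y_t$ is independent of $X_{t-1}$, Fubini's theorem gives $m_t=\mathrm{E}F(u_t,X_{t-1})$. By (4), the sequence $m_t$ is nonincreasing, so it has a limit $m\ge0$. Fix $\delta\in(0,1)$. By (6),
$$m_t\le q\,m_{t-1}+(1-q)\delta\quad\text{whenever }u_t\in U_0. \tag{7}$$
By (U0) this happens for infinitely many $t$. Hence $m\le qm+(1-q)\delta$, that is, $m\le\delta$. As $\delta$ was arbitrary, $m=0$.

For $\varepsilon>0$, the continuous function $f$ is positive on the compact set $\{x:\operatorname{dist}(x,A^\star)\ge\varepsilon\}$. So there is $c_\varepsilon>0$ with
$$\operatorname{dist}(x,A^\star)\ge\varepsilon\ \Longrightarrow\ f(x)\ge c_\varepsilon. \tag{8}$$
Markov's inequality yields $\operatorname{Prob}(\operatorname{dist}(X_t,A^\star)\ge\varepsilon)\le m_t/c_\varepsilon\to0$, which is (2).

Under (D), the sequence $f(X_t)$ decreases pointwise to a nonnegative limit whose expectation is at most $m=0$. Thus $f(X_t)\to0$ almost surely, and (8) gives (3). □

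## 4

The proof used (U0) only to know that $u_t\in U_0$ infinitely often. Condition (D) can also be removed, by the maximal inequality of Ville (1939), whose short proof is included below. We claim no priority for these two relaxations, which may be covered by the papers of Tarłowski cited above.

Let $n(t)$ be the number of indices $1\le s\le t$ with $u_s\in U_0$.

**Theorem 2** *Let $f$ be nonconstant, and keep the assumptions of Theorem 1 except* (U0) *and* (D). *Given $\varepsilon>0$ and $\delta\in(0,1)$, take $c_\varepsilon$ from* (8) *and $q$ from Lemma 2. These constants depend neither on $X_0$ nor on the sequence $(u_t)$ in $U$. Then, for all $t\ge 0$,*
$$\operatorname{Prob}\big(\operatorname{dist}(X_s,A^\star)\ge\varepsilon\text{ for some }s\ge t\big)\le\frac{\delta+q^{n(t)}}{c_\varepsilon}. \tag{9}$$
*In particular, if $u_t\in U_0$ for infinitely many $t$, then* (3) *holds.*

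*Proof* We have $m_0\le1$ and $m_t\le m_{t-1}$. By (7), $m_t-\delta\le q(m_{t-1}-\delta)$ whenever $u_t\in U_0$. Induction gives $m_t\le\delta+q^{n(t)}$.

Fix $t$. Let $\tau$ be the first $s\ge t$ with $f(X_s)\ge c_\varepsilon$, and let $\tau=\infty$ if there is none. For $s\ge t$,
$$f(X_{\min(s,\tau)})=f(X_t)+\sum_{r=t+1}^{s}\mathbf{1}_{\{\tau\ge r\}}\big(f(X_r)-f(X_{r-1})\big).$$
The event $\{\tau\ge r\}$ and the point $X_{r-1}$ are determined by $X_0,Y_1,\dots,Y_{r-1}$. By independence and (4), the $r$th summand has expectation
$$\mathrm{E}\Big[\mathbf{1}_{\{\tau\ge r\}}\big(F(u_r,X_{r-1})-f(X_{r-1})\big)\Big]\le0.$$
Therefore $c_\varepsilon\operatorname{Prob}(\tau\le s)\le\mathrm{E}f(X_{\min(s,\tau)})\le m_t$. Letting $s\to\infty$ and using (8), we obtain (9).

If $n(t)\to\infty$, then (9) shows that the event that $\operatorname{dist}(X_s,A^\star)\ge\varepsilon$ for infinitely many $s$ has probability at most $\delta/c_\varepsilon$ for every $\delta\in(0,1)$. This event is therefore null. Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves (3). □
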